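# GLOBAL TRACKING BY TIME-DISCRETE CONSENSUS-BASED OPTIMIZATION WITH REPULSION AND ITS SHARP MEAN-FIELD WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which repulsion rates allow repulsive consensus-based optimization (R-CBO) to follow the global minimizer of a nonconvex, time-dependent objective in any dimension. We study the Euler scheme with step $h$, drift rate $\lambda_0$ and independent isotropic noise below the mean-square stability threshold. The objectives are convex and Lipschitz near their minimizers, satisfy a uniform growth bound, and are otherwise only continuous. The minimizer starts inside the initial cloud and may then pause or make arbitrary bounded jumps. We find an explicit $\lambda_->0$ such that, for repulsion rates $\lambda_-<\lambda_1<2/h-\lambda_0$ and large inverse temperature $\beta$, the mean-field scheme has optimality gap $O(\log\beta/\beta)$ at all times. A swarm whose size is polynomial in $\beta$ and $T$ obeys the same bound for $T$ steps with high probability. Neither endpoint of the window can be improved. The window is created by the time step: for a quadratic objective, symmetric solutions of the continuous-time mean-field equation collapse or escape for all but one value of $\lambda_1$.

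*Key words and phrases.* Consensus-based optimization; repulsion; online optimization; global tracking; Lyapunov exponent.

## 1. Introduction

Consensus-based optimization (CBO) [12] is a derivative-free method in which particles drift toward a weighted average and receive noise proportional to their distance from it. Its convergence for a fixed objective is studied in [6, 8, 9]. Because the noise dies out as the particles gather, a settled swarm responds poorly when the objective changes. Infinite-horizon guarantees for static problems have been obtained with noise that never vanishes [5, 7]. Other variants add pairwise repelling forces [10] or an average drift [3]. For derivative-free tracking of convex costs, see [11].

Bae, Ha, Kang, Min and Yoo [2] proposed R-CBO, in which particles of large weight are pushed away from the ensemble mean. They proved tracking for two noiseless particles on a line, with a strictly convex objective, a slow minimizer, and equal drift and repulsion rates $\lambda_0=\lambda_1$. Their experiments go much further. They include a Rastrigin function carried by a Brownian motion, and in a static test the useful repulsion rates extend to $4\lambda_0$. This raises the question of which repulsion rates keep a swarm on the *global* minimizer of a changing nonconvex function.

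In this paper, we answer the question for the Euler scheme of R-CBO with the independent isotropic noise of [12], at large inverse temperature $\beta$. We assume that attraction and noise alone are contractive in mean square, and that the objectives are convex near their minimizers and grow away from them. The answer is given by two conditions:

$$
\mathbb E\log\big|(1-\lambda_0h+\lambda_1h)e_1+\sigma\sqrt h\,\xi\big|>0,\qquad (\lambda_0+\lambda_1)h<2, \tag{1.1}
$$

where $\sigma$ is the noise intensity and $\xi$ is a standard Gaussian vector. Under (1.1), a mean-field cloud that initially surrounds the minimizer locates it again at the very step at which it makes a bounded jump, however long it has rested before. A large finite swarm does the same over a horizon polynomial in its size, even against an adversary who sees the particles. If either inequality is strictly reversed, the mean-field conclusion fails for some admissible data with quadratic objectives.

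Our scheme differs from the equation in [2] by its time step and its noise, and both differences matter. We show that the mean-field theorem is false for coordinatewise noise when $d\ge2$, and that no interval of admissible rates exists in continuous time. We do not settle the endpoints of the window, the discrete scheme with common noise, or the infinite-time behavior of a fixed finite swarm.

The proof combines a Laplace estimate with a lower bound on the mass near the minimizer, a strategy due to [8]. The new point is that repulsion makes this lower bound polynomial in $1/\beta$, uniform in time, and valid wherever the minimizer can jump. We also use the classical idea that a positive Lyapunov exponent makes small negative moments contract; see [4].

Section 2 presents the scheme and proves the tracking theorem. Section 3 proves its sharpness, and Section 4 applies it to test problems from [2].

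**Notation.** We write $\langle a\rangle:=N^{-1}\sum_{i=1}^Na^i$ for averages over particles. The open ball is $B(x,t)$, the coordinate vectors are $e_1,\dots,e_d$, and $\odot$ is the Hadamard product. The letter $\xi$, with or without indices, denotes a standard Gaussian vector in $\mathbb R^d$.

## 2. Time-discrete CBO with repulsion

The model of [2] is

$$
dx^i_t=\lambda_0(M_t-x^i_t)\,dt-\lambda_1N\omega^i_t(\bar x_t-x^i_t)\,dt+\sigma(M_t-x^i_t)\odot dW_t ,
$$

where $\omega^i_t$ are the normalized Gibbs weights, $M_t$ is the weighted mean and $\bar x_t$ is the plain mean. The goal formulated in [2, (2.3)] is that $\liminf_{t\to\infty}|x_t^i-x_t^*|$ be almost surely small, where $x^*_t$ is the global minimizer.

For objectives $L_0,L_1,\dots$ on $\mathbb R^d$, we consider the scheme

$$
\begin{cases}
x^i_{n+1}=x^i_n+\lambda_0h(M_n-x^i_n)-\lambda_1h\,u^i_n(\bar x_n-x^i_n)+\sigma\sqrt h\,|M_n-x^i_n|\,\xi^i_n,\\[2pt]
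Z_n:=\langle e^{-\beta L_n(x_n)}\rangle,\quad u_n(x):=e^{-\beta L_n(x)}/Z_n,\quad u_n^i:=u_n(x_n^i),\\[2pt]
M_n:=\langle u_nx_n\rangle,\quad \bar x_n:=\langle x_n\rangle .
\end{cases}\tag{2.1}
$$

Thus $u^i_n=N\omega^i_n$. The positions $x^i_n$ and the function $L_n$ are adapted to a filtration $(\mathcal H_n)$. The vectors $\xi_n^1,\dots,\xi_n^N$ are independent, $\mathcal H_{n+1}$-measurable, and independent of $\mathcal H_n$. In particular, $L_n$ may depend on the current positions. We set

$$
r:=1-\lambda_0h,\qquad b:=\lambda_1h,\qquad s:=\sigma\sqrt h .
$$

Our framework consists of four conditions, in which $R\ge2$ is an arbitrary fixed constant.

- $(\mathcal F1)$: $0<r<1$, $s>0$, and $\mathbb E|re_1+s\xi|^q<1$ for some $q\ge2$.

- $(\mathcal F2)$: Each $L_n$ is continuous and is normalized so that $L_n(x_n^*)=0$. It is convex and $R$-Lipschitz on $B(x_n^*,1/R)$, and
$$L_n(x)\ge R^{-1}\min\{|x-x_n^*|^2,\ |x-x_n^*|\},\qquad x\in\mathbb R^d .$$

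- $(\mathcal F3)$: $\Delta_n:=|x^*_{n+1}-x^*_n|\le K_n:=\min\{R(n+1),\beta\}$.

- $(\mathcal F4)$: $x_0^*=0$, and the $x_0^i$ are i.i.d. Their law $\rho_0$ is supported in $\{|x|\le R\}$ and dominates $R^{-1}$ times Lebesgue measure on $B(0,1/R)$.

For $q=2$, the moment condition reads $r^2+ds^2<1$, the discrete form of the usual assumption $2\lambda_0>d\sigma^2$. Any given $q$ is allowed if $\sigma$ is small enough. The normalization of $L_n$ does not affect the dynamics.

We recall Anderson's inequality [1] in the form that $\mathbb P(|\kappa e_1+s\xi|\le t)$ decreases in $\kappa\ge0$. For Gaussian $\xi$ and $t>0$ the decrease is strict. Hence the continuous function

$$\phi(\kappa):=\mathbb E\log|\kappa e_1+s\xi|$$

increases strictly to $\infty$. Since $\phi(r)<0$ by $(\mathcal F1)$, we can define $\lambda_\pm>0$ by

$$
\phi(r+\lambda_-h)=0,\qquad \lambda_+:=2/h-\lambda_0 .
$$

Then (1.1) is the condition $\lambda_-<\lambda_1<\lambda_+$. As $\sigma\to0$, we have $\lambda_-\to\lambda_0$. For $d\ge2$, subharmonicity of $\log|x|$ gives $\phi(1)>0$, so the window always contains the balanced rate $\lambda_1=\lambda_0$.

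**Theorem 2.1.** *Assume $(\mathcal F1)$–$(\mathcal F4)$ and $\lambda_-<\lambda_1<\lambda_+$. There are $C_*>0$ and $\vartheta\in(0,1)$, depending only on $d,h,\lambda_0,\lambda_1,\sigma,q,R$, with the following property. Let $\beta\ge C_*$, $N\ge2$ and $T\in\mathbb N$, $T\ge 1$. With probability at least $1-\beta^{C_*}TN^{-q/2}$, the solution of (2.1) satisfies the following for all $0\le n\le T$.*

(1) *(Mass at the minimizer)* $\ Z_n\ge\beta^{-C_*}$.

(2) *(Global tracking)*
$$L_n(M_n)\le C_*\frac{\log\beta}{\beta},\qquad |M_n-x_n^*|\le C_*\sqrt{\frac{\log\beta}{\beta}} .$$

(3) *(Confinement of the cloud)*
$$\langle|x_n-x_n^*|\rangle\le C_*\Big(\vartheta^n+\sqrt{\frac{\log\beta}{\beta}}+\sum_{k<n}\vartheta^{n-k}\Delta_k\Big).$$

The proof needs one fact about Gaussian vectors. For $z=(z_1,\dots,z_J)\in(\mathbb R^d)^J$ with mean $\bar z$, put

$$S(z):=\Big(\sum_j|z_j-\bar z|^2\Big)^{1/2},\qquad \Xi(z):=s\big(|z_1|\xi_1,\dots,|z_J|\xi_J\big),$$

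where the $\xi_j$ are independent. Part (2) of the next lemma says that a large group of particles spreads out, wherever it lies relative to the point at which the noise vanishes.

**Lemma 2.2.** (1) *Let $J\ge2$, $y,z\in(\mathbb R^d)^J$ and $w^2:=\sum_j|z_j|^2>0$. For $t>0$ and $0<a\le1/2$,*
$$\mathbb P\big(S(y+\Xi(z))\le tw\big)\le Ct,\qquad \mathbb E\,S(y+\Xi(z))^{-a}\le Cw^{-a},$$
*where $C$ depends only on $d$ and $s$.*

(2) *Let $\kappa>0$ and $\phi(\kappa)>0$. There are $J\ge2$, $\alpha\in(0,1/4]$, $\eta>0$ and $\gamma\in(0,1)$ such that*
$$\mathbb E\,S(\kappa z+f+\Xi(z))^{-\alpha}\le\gamma S(z)^{-\alpha}$$
*for all $z,f\in(\mathbb R^d)^J$ with $S(z)>0$ and $S(f)\le\eta S(z)$.*

*Proof.* (1) The variable $S(y+\Xi(z))$ is the norm of a Gaussian vector $Y$ whose covariance has trace $\varsigma^2=ds^2(1-1/J)w^2$. If $\varsigma_k^2$ are the eigenvalues of the covariance, then for $\nu>0$,
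$$\mathbb Ee^{-\nu|Y|^2}\le\prod_k(1+2\nu\varsigma_k^2)^{-1/2}\le(1+2\nu\varsigma^2)^{-1/2}.$$
Taking $\nu=(t\varsigma)^{-2}$ gives $\mathbb P(|Y|\le t\varsigma)\le2t$. Both claims follow.

(2) Since $\phi(\kappa)>0$, we can fix $\alpha\in(0,1/4]$ with $\gamma_0:=\mathbb E|\kappa e_1+s\xi|^{-\alpha}<1$. By homogeneity, assume $\sum_j|z_j|^2=1$, so that $S(z)^2+J|\bar z|^2=1$. Put $y_j:=z_j-\bar z$ and
$$Q:=\sum_j\big|\kappa y_j+s|y_j|\xi_j\big|^2+ds^2J|\bar z|^2 .$$
We drop the last term and apply convexity of $t^{-\alpha/2}$ with weights $|y_j|^2/S(z)^2$. This gives
$$\mathbb EQ^{-\alpha/2}\le\gamma_0S(z)^{-\alpha}.$$
Expanding the squares shows that
$$
\begin{aligned}
S(\kappa z+\Xi(z))^2-Q={}&2\kappa s\sum_j(|z_j|-|y_j|)\,y_j\cdot\xi_j\\
&+s^2\sum_j(|z_j|^2-|y_j|^2)(|\xi_j|^2-d)-\frac{s^2}J\Big|\sum_j|z_j|\xi_j\Big|^2 .
\end{aligned}
$$
Because $\big||z_j|-|y_j|\big|\le|\bar z|\le J^{-1/2}$, the first two terms are centered with variance at most $C/J$. The last has absolute mean $ds^2/J$. Hence $S':=S(\kappa z+f+\Xi(z))$ satisfies
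$$\mathbb E|S'-\sqrt Q|\le CJ^{-1/4}+\eta,$$
with $C$ independent of $J$.

On the event $\{S'\ge t,\ |S'-\sqrt Q|\le t^2\}$, we have $\sqrt Q\le(1+t)S'$. By (1) and Markov's inequality, its complement has probability at most
$$\pi:=Ct+t^{-2}(CJ^{-1/4}+\eta).$$
The Cauchy–Schwarz inequality, (1) with $a=2\alpha$, and $S(z)\le1$ now yield
$$\mathbb E(S')^{-\alpha}\le\big((1+t)^\alpha\gamma_0+C\sqrt\pi\big)S(z)^{-\alpha}.$$
The factor is less than one if we first take $t$ small, then $J$ large and $\eta$ small. $\square$

*Proof of Theorem 2.1.* We divide the argument into five steps.

**• Step A (Constants and a stopping time).** Set
$$z_n^i:=x_n^i-M_n,\qquad v_n:=M_n-\bar x_n,\qquad \zeta_n:=s\langle|z_n|\xi_n\rangle .$$
Since $\langle u_n\rangle=1$, $\langle u_nz_n\rangle=0$ and $\langle z_n\rangle=-v_n$, the scheme gives
$$x^i_{n+1}=M_n+rz^i_n+bu^i_n(z^i_n+v_n)+s|z^i_n|\xi^i_n,\tag{2.2}$$
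$$\bar x_{n+1}=M_n+(b-r)v_n+\zeta_n.\tag{2.3}$$

The assumption on $\lambda_1$ gives $\phi(r+b)>0$ and $|r-b|<1$. Take $J,\alpha,\eta,\gamma$ from Lemma 2.2 with $\kappa=r+b$. Choose $m\in(0,1/12)$ so small that
$$3bm\le\eta,\qquad r+4bm<1,\qquad 2m\le R^{-1}\,\mathrm{Leb}\{2/(3R)<|x|<1/R\}.$$
Define
$$\theta:=\max\big\{(\mathbb E|re_1+s\xi|^q)^{1/q},\ |r-b|,\ r+4bm\big\}<1,\qquad\vartheta:=(1+\theta)/2 .$$
Let $\delta$ be the largest integer power of $2$ not exceeding $\beta^{-2}$.

An exponent $\Gamma\ge d+1$ will be chosen in Step E. All constants $c,C,c_k,C_k$ below are **independent of $\Gamma,\beta,N,T$**. The lower bound required of $\beta$, and exponents written $C'$, may depend on $\Gamma$.

Call an event *negligible* if its probability is at most $\beta^{C'}TN^{-q/2}$. We may assume that $T\le N^{q/2}$ and that $N$ exceeds any prescribed power of $\beta$, since otherwise the theorem is vacuous for large $C_*$. Each quantity $N\beta^{-C}$ below is then at least $\sqrt N$. Moreover, a union of $(T+1)^2\beta^{C'}$ events of probability at most $e^{-c\sqrt N}$ is negligible. We often use this with Chernoff's bound: a sum of independent Bernoulli variables with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

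Call step $n$ *regular* if
$$
|\zeta_n|\le\delta,\qquad\big\langle\big|rz_n+s|z_n|\xi_n\big|\big\rangle\le\theta\langle|z_n|\rangle+\delta,\qquad\big\langle\mathbf 1_{\{|\xi_n|^2>2d/m\}}\big\rangle\le m.\tag{2.4}
$$
Let $\tau$ be the first $n\ge0$ such that either $Z_n<\beta^{-\Gamma}$, or $n\ge1$ and step $n-1$ is not regular. This is a stopping time. We shall prove the three assertions for $n<\tau$, and then show that $\{\tau\le T\}$ is negligible.

**• Step B (Estimates before $\tau$).** Put $\varepsilon:=(R\Gamma\log\beta/\beta)^{1/2}$, which is as small as we wish for large $\beta$.

◇ *Step B.1 (The weighted mean).* Let $n<\tau$. Jensen's inequality gives $\langle u_n\log u_n\rangle\ge0$, that is,
$$\beta\langle u_nL_n(x_n)\rangle\le-\log Z_n\le\Gamma\log\beta .$$
Using $(\mathcal F2)$ and $t\le\varepsilon+\min\{t^2,t\}/\varepsilon$, we obtain
$$|M_n-x_n^*|\le\langle u_n|x_n-x_n^*|\rangle\le2\varepsilon.\tag{2.5}$$
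Thus $M_n$ lies in the ball on which $L_n$ is convex. Let $g$ be a subgradient at $M_n$ relative to this ball, so that $|g|\le R$. For every $x\in\mathbb R^d$,
$$L_n(x)\ge L_n(M_n)+g\cdot(x-M_n)-R|x-x_n^*|\,\mathbf 1_{\{|x-x_n^*|\ge1/R\}} .$$
Indeed, outside the ball the right side is at most $L_n(M_n)+g\cdot(x_n^*-M_n)\le0$. Outside the ball we also have
$$u_n(x)|x-x_n^*|\le\beta^\Gamma|x-x_n^*|e^{-\beta|x-x_n^*|/R^2}\le e^{-c\beta}.$$
Averaging with the weights $u^i_n$ therefore gives $L_n(M_n)\le-\beta^{-1}\log Z_n+\beta^{-2}$. Hence
$$L_n(M_n)\le(\Gamma+1)\frac{\log\beta}\beta,\qquad u_n(M_n)\ge1-\frac1\beta.\tag{2.6}$$

◇ *Step B.2 (The cloud).* Let $D_n:=|\bar x_n-x_n^*|$ and $A_n:=\langle|x_n-x_n^*|\rangle$. For $n+1<\tau$, relations (2.2)–(2.5) give
$$D_{n+1}\le\theta D_n+C\varepsilon+\Delta_n,\qquad A_{n+1}\le\theta A_n+bD_n+C\varepsilon+\Delta_n .$$
Since $D_0\le A_0\le R$, it follows that for $n<\tau$,
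$$A_n\le C\Big(\vartheta^n+\varepsilon+\sum_{k<n}\vartheta^{n-k}\Delta_k\Big),\qquad|v_n|\le\langle|z_n|\rangle\le CK_n\le C\beta.\tag{2.7}$$
All three assertions thus hold for $n<\tau$.

◇ *Step B.3 (Irregular steps).* For $n<\tau$, $(\mathcal F2)$ and (2.7) give $u_n^i|x_n^i-\bar x_n|\le C\beta^{\Gamma+1}$. For $n+1<\tau$, we also have $|M_{n+1}-M_n|\le2\beta$. Minkowski's inequality applied to (2.2) yields
$$\|\mathbf 1_{\{n+1<\tau\}}z^i_{n+1}\|_{L^q}\le\theta\|\mathbf 1_{\{n<\tau\}}z^i_n\|_{L^q}+C\beta^{\Gamma+1}.$$
These norms are therefore at most $C\beta^{\Gamma+1}$ for all $n$.

For independent centered $Y^i$, the Marcinkiewicz–Zygmund inequality implies $\mathbb E|\langle Y\rangle|^q\le CN^{-q/2}\langle\mathbb E|Y|^q\rangle$. We apply it conditionally on $\mathcal H_n$. The probability that $n<\tau$ and one of the first two conditions in (2.4) fails is then at most
$$C\delta^{-q}\beta^{q(\Gamma+1)}N^{-q/2}.$$
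Since $\mathbb P(|\xi|^2>2d/m)\le m/2$, Hoeffding's inequality shows that the third condition fails with probability at most $e^{-cN}$. Outside a negligible event, every step $n<\min\{\tau,T\}$ is therefore regular.

**• Step C (Outward transport of mass).** Let $P_n(t)$ be the fraction of particles with $|z_n^i|\ge t$. We claim that there is a constant $p\in(0,1)$ such that, outside a negligible event,
$$P_{n+1}(2t)\ge pP_n(t)\tag{2.8}$$
whenever $n<T$, $t\in[\beta^{-4},\beta^4]$ is a power of $2$, and $P_n(t)\ge N^{-1/2}$.

Condition on $\mathcal H_n$ and form at least $NP_n(t)/3$ disjoint pairs among the particles counted by $P_n(t)$. The differences of their new positions are independent Gaussian vectors, each with covariance $\varsigma^2I$ for some $\varsigma\ge st$. By Anderson's inequality, each difference has norm at least $4t$ with probability at least $p_0:=\mathbb P(s|\xi|\ge4)$. In that case one member of the pair is at distance at least $2t$ from $M_{n+1}$, wherever $M_{n+1}$ lies. Chernoff's bound proves (2.8) with $p=p_0/6$.

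We also record the initial state. Outside a negligible event, at least $cN\beta^{-d}$ particles start in $B(0,1/\beta)$, and at least $mN$ start outside $B(0,2/(3R))$. The first fact gives $Z_0\ge c\beta^{-d}$, so $\tau>0$. The second, together with (2.5), gives
$$P_0(t_0)\ge m,\tag{2.9}$$
where $t_0$ is a power of $2$ in $[1/(4R),1/(2R)]$.

**• Step D (The swarm does not collapse).** We prove that, outside a negligible event,
$$P_n(c_1\delta)\ge\beta^{-C}\qquad\text{for all }n<\min\{\tau,T\},\tag{2.10}$$
where $c_1\le1$ is a fixed power of $2$. Call time $n$ *narrow* if $P_n(\delta)<m$.

◇ *Step D.1 (In a narrow swarm the two means approach each other).* Suppose that $n$ and $n+1$ are narrow and $n+1<\tau$. Since $\langle u_n\rangle=1$, the fraction of indices with $u_n^i>1+4m$ is at most $1/(1+4m)<1-3m$. Hence some index $i$ satisfies all of
$$u_n^i\le1+4m,\qquad|z_n^i|<\delta,\qquad|z_{n+1}^i|<\delta,\qquad|\xi_n^i|^2\le2d/m .$$
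For this index, (2.2) gives $|M_{n+1}-M_n-bu_n^iv_n|\le C\delta$. Subtracting (2.3), we find
$$|v_{n+1}|\le|r-b+bu_n^i|\,|v_n|+C\delta\le\theta|v_n|+C\delta .$$
By (2.7), there are $C_0$ and an integer $n_0\le C\log\beta$ with the following property: if $n<\tau$ and the times $n-n_0,\dots,n$ are all narrow, then $|v_n|\le C_0\delta$.

Call time $n$ *calm* if it is narrow, $n<\tau$, and $|v_n|\le C_0\delta$. This event belongs to $\mathcal H_n$.

◇ *Step D.2 (Expansion at calm times).* Let $n$ be calm. On $B(M_n,\delta)$ the function $\log u_n$ is $R\beta$-Lipschitz, so $u_n$ varies there by a factor $1+O(1/\beta)$. This ball contains a fraction at least $1-m$ of the particles, and $\langle u_n\rangle=1$. Together with the lower bound in (2.6), this shows that on the ball $|u_n-1|\le2m$ and $u_n$ is $2R\beta$-Lipschitz.

For particles in this ball, (2.2) reads
$$x_{n+1}^i=M_n+(r+b)z_n^i+f(z_n^i)+s|z_n^i|\xi_n^i,$$
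where
$$f(z):=b\big(u_n(M_n+z)-1\big)(z+v_n)+bv_n .$$
The Lipschitz constant of $f$ on $B(0,\delta)$ is at most
$$b\big(2m+2R\beta(1+C_0)\delta\big)\le3bm\le\eta .$$

Partition the indices, once and for all, into blocks of size $J$, leaving out fewer than $J$ indices. For a block $I$, put
$$U_n^I:=\delta^\alpha\,S\big((x_n^i)_{i\in I}\big)^{-\alpha}\in(0,\infty].$$
If some $i\in I$ has $|z_n^i|\ge\delta$, then Lemma 2.2(1) gives, whether or not $n$ is calm,
$$\mathbb E[U_{n+1}^I\mid\mathcal H_n]\le C_1.\tag{2.11}$$
If there is no such $i$ and $n$ is calm, Lemma 2.2(2) applies. Its hypothesis follows from the Lipschitz bound on $f$ and the identity $S(z)^2=(2J)^{-1}\sum_{j,l}|z_j-z_l|^2$. Thus, at every calm time and for every block,
$$\mathbb E[U_{n+1}^I\mid\mathcal H_n]\le\gamma U_n^I+C_1.\tag{2.12}$$

◇ *Step D.3 (Calm periods of arbitrary length).* Fix $k<n\le T$. Let $\mathcal B_k$ be the family of blocks containing a particle with $|z_k^i|\ge\delta$. Let $E_{k,n}$ be the event that all times strictly between $k$ and $n$ are calm. With $C_2:=C_1/(1-\gamma)$, we claim that
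$$\mathbb E\Big[\mathbf 1_{E_{k,n}}\prod_{I\in\mathcal B}U_n^I\ \Big|\ \mathcal H_k\Big]\le C_2^{|\mathcal B|}\qquad\text{for every }\mathcal B\subset\mathcal B_k.\tag{2.13}$$
Different blocks move independently given the past, so the case $n=k+1$ follows from (2.11). To pass from $n$ to $n+1$, condition on $\mathcal H_n$, apply (2.12), and expand $\prod_I(\gamma U_n^I+C_1)$. The induction hypothesis for all subfamilies of $\mathcal B$ bounds the result by $(\gamma C_2+C_1)^{|\mathcal B|}=C_2^{|\mathcal B|}$.

Consider the event that $E_{k,n}$ occurs and at least half the blocks of $\mathcal B_k$ have $U_n^I>16C_2$. By (2.13), Markov's inequality and a union bound over subfamilies, its conditional probability is at most
$$2^{|\mathcal B_k|}\,16^{-|\mathcal B_k|/2}=2^{-|\mathcal B_k|}.$$
Since $S((x_n^i)_{i\in I})^2\le\sum_{i\in I}|z_n^i|^2$, a block with $U_n^I\le16C_2$ contains a particle with $|z_n^i|\ge c_1\delta$, for a suitable $c_1$. Hence, outside a negligible event, for all $k<n\le T$,
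$$E_{k,n}\ \text{ and }\ |\mathcal B_k|\ge\sqrt N\quad\Longrightarrow\quad P_n(c_1\delta)\ge\frac{|\mathcal B_k|}{2N}.\tag{2.14}$$

◇ *Step D.4 (Proof of (2.10)).* Let $n<\min\{\tau,T\}$. Let $k_0\le n$ be the last time that is not narrow; it exists by (2.9).

If $n\le k_0+n_0$, then (2.8) gives $P_n(\delta)\ge mp^{n_0}\ge\beta^{-C}$. Otherwise put $k:=k_0+n_0$. Then $P_k(\delta)\ge mp^{n_0}$, so
$$|\mathcal B_k|\ge Nmp^{n_0}/J-1\ge N\beta^{-C}.$$
By Step D.1, the event $E_{k,n}$ occurs, and (2.14) gives (2.10).

**• Step E (Every possible new minimizer is sampled).** Let $n_1\le C\log\beta$ be the least integer with $2^{n_1}c_1\delta\ge\beta$, and let $n<\min\{\tau,T\}$.

If $n\ge n_1$, apply (2.10) at time $n-n_1$ and then (2.8) $n_1$ times. This gives $P_n(\beta)\ge\beta^{-C}$. If $n<n_1$, then (2.8) and (2.9) give $P_n(2^nt_0)\ge mp^{n_1}$, and $2^n\ge K_n/R$. In both cases, outside a negligible event,
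$$P_n(c_2K_n)\ge\beta^{-C_3}.\tag{2.15}$$

Now condition on $\mathcal H_n$, on the event that $n<\tau$ and (2.15) holds. By (2.7) and Markov's inequality, at least $N\beta^{-C_3}/2$ particles satisfy
$$c_2K_n\le|z_n^i|\le\beta^{C_3+2}.$$
Such a particle has $|x_n^i-x_n^*|\ge c_2/2$, and hence $u_n^i\le\beta^\Gamma e^{-c\beta}\le1$. Also $|v_n|\le CK_n\le C|z_n^i|$. By (2.2), its next position is Gaussian with covariance $s^2|z_n^i|^2I$, and its mean is within $C|z_n^i|$ of every point of $B(x_n^*,2K_n)$. Its density on that ball is therefore at least $c|z_n^i|^{-d}\ge\beta^{-C}$.

Cover $\{|x-x_n^*|\le K_n\}$ by at most $\beta^C$ cubes of diameter $1/\beta$ contained in $B(x_n^*,2K_n)$. By Chernoff's bound, every cube receives at least $N\beta^{-C}$ particles, except with conditional probability at most $\beta^Ce^{-c\sqrt N}$. One of the cubes contains $x_{n+1}^*$, and $L_{n+1}\le R/\beta$ on it. Consequently,
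$$Z_{n+1}\ge\beta^{-C_4}.$$

The constant $C_4$ does not depend on $\Gamma$, so we may choose $\Gamma:=\max\{C_4,d+1\}$. Outside a negligible event we then have $\tau>0$, and for every $n<\min\{\tau,T\}$, step $n$ is regular and $Z_{n+1}\ge\beta^{-\Gamma}$. This forces $\tau>T$, and Step B completes the proof. $\square$

The horizon $T$ enters Theorem 2.1 only through the probability bound, so it disappears as $N\to\infty$. For deterministic objectives, the *mean-field scheme* is
$$X_{n+1}=M_n+r(X_n-M_n)+bu_n(X_n)(X_n-\mathbb EX_n)+s|X_n-M_n|\xi_n,\qquad X_0\sim\rho_0,\tag{2.16}$$
where $Z_n$, $u_n$ and $M_n$ are defined as in (2.1), with $\mathbb E$ in place of $\langle\cdot\rangle$. This scheme attains the goal formulated in [2, (2.3)].

**Corollary 2.3.** *Under the assumptions of Theorem 2.1, let the $L_n$ be deterministic and $\beta\ge C_*$. Then the solution of (2.16) satisfies assertions (1)–(3), with $\mathbb E$ in place of $\langle\cdot\rangle$, for every $n\ge0$. Moreover,*
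$$\liminf_{n\to\infty}|X_n-x_n^*|\le2C_*\sqrt{\log\beta/\beta}\qquad\text{almost surely}.$$

*Proof.* Let $X_n^i$ be independent copies of (2.16), driven by the initial data and noise of (2.1). The functions $e^{-\beta L_n(x)}$ and $xe^{-\beta L_n(x)}$ are bounded and uniformly continuous.

Suppose that $\langle|x_n-X_n|\rangle\to0$ in probability as $N\to\infty$, which is trivial for $n=0$. By the law of large numbers, the empirical $Z_n$, $M_n$, $\bar x_n$ and $A_n$ converge to their mean-field values. Subtracting (2.16) from (2.2) and taking conditional expectations gives $\langle|x_{n+1}-X_{n+1}|\rangle\to0$ in probability. Thus convergence holds for every fixed $n$, and Theorem 2.1 yields (1)–(3).

Put $\varepsilon_*:=C_*\sqrt{\log\beta/\beta}$. By (3) and Fatou's lemma, there is almost surely an integer $\ell$ such that $|X_n-x_n^*|\le\ell$ infinitely often. When $2\varepsilon_*\le|X_n-x_n^*|\le\ell$, the noise amplitude in (2.16) lies between $s\varepsilon_*$ and $s(\ell+\varepsilon_*)$. The conditional mean of $X_{n+1}-x_{n+1}^*$ is then bounded uniformly in $n$. Hence the conditional probability that $|X_{n+1}-x_{n+1}^*|\le2\varepsilon_*$ is bounded below, and the conditional Borel–Cantelli lemma gives the last claim. $\square$

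## 3. Sharpness of the tracking window

Quadratic objectives suffice to show that the two thresholds, the form of the noise and the time step all matter. The continuous-time counterpart of (2.16) is
$$dX_t=\lambda_0(M_t-X_t)\,dt+\lambda_1u_t(X_t)(X_t-\mathbb EX_t)\,dt+\sigma|X_t-M_t|\,dW_t.\tag{3.1}$$

**Theorem 3.1.** *In parts (1)–(3), assume $(\mathcal F1)$ and consider (2.16) with $L_n(x)=|x-x_n^*|^2$, $x_0^*=0$ and $|x_n^*|\le1$.*

(1) *(Weak repulsion) Let $0\le\lambda_1<\lambda_-$. There is a law $\rho_0$, satisfying $(\mathcal F4)$ for some $R$, such that the following holds for every $\beta$. If the minimizer stays at $0$ before time $n$ and $x_n^*=e_1$, then $|M_n-x_n^*|\to1$ as the jump time $n$ tends to infinity.*

(2) *(Strong repulsion) Let $\lambda_1>\lambda_+$. There is $\epsilon>0$ such that, for every $\beta$ and every $\rho_0$ as in $(\mathcal F4)$, some minimizer path that is constant for $n\ge1$ satisfies*
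$$\sup_n|M_n-x_n^*|>\epsilon\qquad\text{or}\qquad|X_n|\to\infty\ \text{ in probability}.$$

(3) *(Coordinatewise noise) Let $d\ge2$, let $\rho_0$ be uniform on $B(0,1)$, and replace the noise in (2.16) by $s(X_n-M_n)\odot\xi_n$. For every $\lambda_1\ge0$, every $\Gamma>0$ and all sufficiently large $\beta$, some minimizer path has $\inf_nZ_n<\beta^{-\Gamma}$.*

(4) *(Continuous time) Let $L(x)=|x|^2$. Let $X$ solve (3.1) with $X_t$ and $-X_t$ equal in law for all $t$, and with $\log|X_0|\in L^2$. For every $\beta>0$ and $\lambda_1\ge0$,*
$$\frac{\log|X_t|}t\ \longrightarrow\ \Lambda:=\lambda_1-\lambda_0+\frac{(d-2)\sigma^2}2\qquad\text{in }L^2 .$$

*Proof.* (1) Choose $\epsilon\in(0,1)$ such that $\kappa':=r+b/(1-\epsilon)$ satisfies $\phi(\kappa')<0$. Let $\rho_0$ put mass $1-\epsilon$ at $0$ and spread the rest uniformly on $B(0,1)$. While the minimizer is at $0$, symmetry gives $M_k=\mathbb EX_k=0$, and so
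$$X_{k+1}=\big(r+bu_k(X_k)\big)X_k+s|X_k|\xi_k .$$
The atom remains at $0$, hence $Z_k\ge1-\epsilon$ and $r+bu_k\le\kappa'$. For small $a>0$ we have $\mathbb E|\kappa'e_1+s\xi|^a<1$. Anderson's inequality then shows that $\mathbb E|X_k|^a$ decays geometrically.

The law of $X_n$ does not depend on $L_n$. Therefore, at the time of the jump,
$$M_n=\frac{\mathbb E[X_ne^{-\beta|X_n-e_1|^2}]}{\mathbb E[e^{-\beta|X_n-e_1|^2}]}\longrightarrow0 .$$

(2) Here $\chi:=b-r>1$ and $\mathbb EX_{n+1}=(1+\chi)M_n-\chi\mathbb EX_n$. Thus
$$(-\chi)^{-n}\mathbb EX_n=\mathbb EX_0+(1+\chi)\sum_{k<n}(-\chi)^{-k-1}M_k.\tag{3.2}$$
Choose $e\in\{e_1,-e_1\}$ with $|\mathbb EX_0+e/\chi|\ge1/\chi$, and set $x_n^*=e$ for $n\ge1$. Let
$$\epsilon:=\frac{\chi-1}{2\chi(\chi+1)},$$
and suppose that $|M_n-x_n^*|\le\epsilon$ for all $n$. Then the right side of (3.2) converges to a point within $1/(2\chi)$ of $\mathbb EX_0+e/\chi$. This limit is nonzero, so $|\mathbb EX_n|\to\infty$.

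Fix a bounded ball $B$ and a number $\ell>0$. If $|X_n-M_n|\ge\ell$, the conditional probability that $X_{n+1}\in B$ is at most $\mathrm{Leb}(B)(s\ell)^{-d}$. If $|X_n-M_n|<\ell$, then $u_n(X_n)\ge e^{-\beta(\ell+1)^2}$, because $Z_n\le1$. In this second case the conditional mean of $X_{n+1}$ tends to infinity uniformly, while its conditional variance stays bounded. Hence
$$\limsup_n\mathbb P(X_{n+1}\in B)\le\mathrm{Leb}(B)(s\ell)^{-d}.$$
Letting $\ell\to\infty$ proves the claim.

(3) Suppose that $Z_n\ge\beta^{-\Gamma}$ for all $n$ and all admissible paths. Take $x_n^*=y_ne_1$ for $n\ge1$, where the $y_n$ are independent, uniform on $[0,1]$, and independent of $X_0$ and the noise. We solve the mean-field scheme for each realization of $(y_n)$.

The law of $X_n$ is invariant under reflection of the second coordinate. Writing coordinates as superscripts in parentheses, we obtain
$$X_{n+1}^{(2)}=\big(r+bu_n(X_n)+s\xi_n^{(2)}\big)X_n^{(2)} .$$
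Put $w:=((\Gamma+1)\log\beta/\beta)^{1/2}$. We always have $u_n\le\beta^\Gamma$, and $u_n(X_n)\le1/\beta$ unless $|X_n^{(1)}-y_n|\le w$. The logarithm of the absolute value of the multiplier is thus at most
$$\log\big(|r+s\xi_n^{(2)}|+b/\beta\big)+(\Gamma+1)(\log\beta)\,\mathbf 1_{\{|X_n^{(1)}-y_n|\le w\}} .$$
Since $y_n$ is independent of $X_n$ and of the past, the indicator has conditional mean at most $2w$. The strong laws for independent variables and for bounded martingale differences give
$$\limsup_n\frac{\log|X_n^{(2)}|}n\le\mathbb E\log\big(|r+s\xi^{(2)}|+b/\beta\big)+2w(\Gamma+1)\log\beta .$$
As $\beta\to\infty$, the right side tends to $\mathbb E\log|r+s\xi^{(2)}|\le\phi(r)<0$.

For large $\beta$, Fubini's theorem therefore provides a deterministic path along which $X_n^{(2)}\to0$ almost surely. Follow this path until a late time $n$, and then set $x_n^*=e_2$. We get
$$Z_n\le\mathbb Ee^{-\beta(X_n^{(2)}-1)^2}\longrightarrow e^{-\beta}<\beta^{-\Gamma},$$
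a contradiction.

(4) By symmetry, $M_t=\mathbb EX_t=0$. The function $Z_t$ is positive and continuous, so $u_t$ is bounded on bounded time intervals. By Itô's formula, $Y_t:=\log|X_t|$ satisfies
$$dY_t=\Big(\lambda_1u_t(X_t)-\lambda_0+\frac{(d-2)\sigma^2}2\Big)dt+\sigma\,d\widetilde W_t$$
for a scalar Brownian motion $\widetilde W$. Since $\mathbb Eu_t(X_t)=1$, we have $\mathbb EY_t=\mathbb EY_0+\Lambda t$. Moreover, $u_t(X_t)$ is a decreasing function of $Y_t$, so
$$\frac d{dt}\operatorname{Var}Y_t=2\lambda_1\operatorname{Cov}\big(u_t(X_t),Y_t\big)+\sigma^2\le\sigma^2 .$$
The conclusion follows. $\square$

Part (4) explains the role of the time step. In continuous time, repulsion adds exactly $\lambda_1$ to the mean logarithmic growth rate of a symmetric cloud, whatever its size. Only one value of $\lambda_1$ can then prevent both collapse and escape, in line with the heuristic $\lambda_1\approx\lambda_0$ of [2].

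In discrete time, the effect of repulsion depends on the size of the cloud. In a narrow cloud the weight is shared, and the bulk expands (Step D). In a wide cloud the weight falls on the few particles near the minimizer, and the rest contract (Step B).

## 4. Application to online optimization

We apply the results to two test problems of [2], assuming $(\mathcal F1)$ and (1.1). Both are built from the Rastrigin function
$$F(x)=\frac1d\sum_{k=1}^d\Big[(x^{(k)})^2-10\cos(2\pi x^{(k)})+10\Big].$$
It satisfies $F(x)\ge|x|^2/d$ and is convex near $0$, so its translates satisfy $(\mathcal F2)$ for large $R$.

**4.1. A minimizer outside the initial cloud.** Let the particles start uniformly in $[2,4]^d$. Make one preliminary step with $L_0(x)=|x-(3,\dots,3)|^2$, and use $L_n=F$ afterwards. After a translation, $(\mathcal F2)$–$(\mathcal F4)$ hold for large $R$ and $\beta$. Corollary 2.3 then gives $F(M_n)\le C_*\log\beta/\beta$ for all $n\ge1$ in the mean-field scheme.

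For the values $h=0.3$ and $\lambda_0=1$ used in [2], the upper threshold is $\lambda_+=17/3$. That paper reports improvement up to $\lambda_1=4$ and divergence for larger rates. The comparison is only qualitative, because its noise and swarm size are outside our hypotheses.

**4.2. A Brownian minimizer.** Let $L_n(x)=F(x-W_{nh})$, where $W$ is a standard Brownian motion independent of the initial data and the algorithm's noise. Let $\rho_0$ satisfy $(\mathcal F4)$. Gaussian tail bounds show that $(\mathcal F3)$ holds for all $n<T$, except with probability at most $Ce^{-cR^2}+CTe^{-c\beta^2}$. Here $c$ and $C$ depend only on $d$ and $h$.

Freeze the minimizer just before its first violation of $(\mathcal F3)$, and apply Theorem 2.1. For every sufficiently large $R$ and every $\beta\ge C_*(R)$,
$$
\mathbb P\left(\max_{n\le T}|M_n-W_{nh}|>C_*\sqrt{\frac{\log\beta}\beta}\right)\le\beta^{C_*}TN^{-q/2}+Ce^{-cR^2}+CTe^{-c\beta^2}.
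$$
Thus, at any fixed confidence level, the Brownian Rastrigin minimizer is followed to accuracy $\varepsilon$ for $T$ steps by a number of particles polynomial in $1/\varepsilon$ and $T$. The exponent of $1/\varepsilon$ depends on the dimension, the parameters and the confidence level, and we have not optimized it.

## References

[1] Anderson, T. W.: *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.* Proc. Amer. Math. Soc. **6** 170–176 (1955)

[2] Bae, H.-O., Ha, S.-Y., Kang, M., Min, C. and Yoo, J.: *Consensus-based optimization algorithm with repulsion and its application to online portfolio optimization.* Preprint.

[3] Bae, H.-O., Ha, S.-Y., Min, C., Yoo, J. and Yoon, J.: *CBO algorithm with average drift and applications to portfolio optimization.* arXiv:2602.19204 (2026)

[4] Baxendale, P. H. and Stroock, D. W.: *Large deviations and stochastic flows of diffeomorphisms.* Probab. Theory Related Fields **80** 169–215 (1988)

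[5] Bianchi, P., Dragomir, R.-A. and Priser, V.: *Consensus-based optimization beyond finite-time analysis.* arXiv:2509.12907 (2025)

[6] Carrillo, J. A., Choi, Y.-P., Totzeck, C. and Tse, O.: *An analytical framework for consensus-based global optimization method.* Math. Models Methods Appl. Sci. **28** 1037–1066 (2018)

[7] Fornasier, M., Huang, H., Klemenc, J. and Malaspina, G.: *From consensus-based optimization to evolution strategies: proof of global convergence.* arXiv:2602.11677 (2026)

[8] Fornasier, M., Klock, T. and Riedl, K.: *Consensus-based optimization methods converge globally.* SIAM J. Optim. **34** 2973–3004 (2024)

[9] Ha, S.-Y., Jin, S. and Kim, D.: *Convergence of a first-order consensus-based global optimization algorithm.* Math. Models Methods Appl. Sci. **30** 2417–2444 (2020)

[10] Hinds, P. D., Sharma, A. and Tretyakov, M. V.: *Well-posedness and approximation of reflected McKean–Vlasov SDEs with applications.* arXiv:2412.20247

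[11] Maass, A. I., Manzie, C., Nešić, D., Manton, J. H. and Shames, I.: *Tracking and regret bounds for online zeroth-order Euclidean and Riemannian optimisation.* arXiv:2010.00211 (2020)

[12] Pinnau, R., Totzeck, C., Tse, O. and Martin, S.: *A consensus-based model for global optimization and its mean-field limit.* Math. Models Methods Appl. Sci. **27** 183–204 (2017)
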